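# The Cost of Side Constraints in Mixing Sets with Two Divisible Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bound or difference constraint on the integer variables of a classical mixing set adds one inequality to an exact formulation. We determine how much such constraints can cost when there are two divisible coefficients. Without them, the set with $n$ rows has an extended formulation of linear size. With $O(n)$ of them, every extended formulation may need $\Omega(n^2)$ inequalities. This bound is tight when the larger coefficient is at least the right-hand sides of its rows and its variables are nonnegative, as in uncapacitated lot sizing.

We then consider the full Wagner–Whitin model with lower bounds on production and general integer set-ups. Bounding the number of set-ups in windows of at most four periods makes optimization NP-hard and can force formulations of size $2^{\Omega(\sqrt n)}$. Without lower bounds on production, size $O(n^2)$ suffices.

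## 1 Introduction

We consider the set $P^{MMIX}$ of Constantino, Miller and Van Vyve [2010]:

$$
s+z_i\ge b_i\ \ (i\in I_1),\qquad s+Cz_i\ge b_i\ \ (i\in I_2),\qquad s\ge0,\quad z\in\mathbb Z^n .
$$

Here $I_1,I_2$ partition $\{1,\dots,n\}$, $C$ is a positive integer, and $b$ is rational. A *side constraint* is an inequality $z_i-z_j\le a$ or $\pm z_i\le a$ with $a\in\mathbb Z$.

For the one-coefficient mixing set of Günlük and Pochet [2001], side constraints can simply be appended to the convex hull (Miller and Wolsey [2003]). Constantino et al. describe $\operatorname{conv}(P^{MMIX})$ and give formulations of size $O(n^2)$. They show that some special side constraints can still be appended (their Corollaries 14 and 15 and Section 7), and they give small examples in which others cannot. Those examples leave open whether a different formulation could accommodate all side constraints at little cost. We prove that none can.

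Write $\operatorname{xc}(X)$ for the least number of inequalities in a linear system whose solution set has $\operatorname{conv}(X)$ as an affine image. Auxiliary variables and equations are not counted. Passing to a face or to an affine image does not increase this number.

Related work has mostly provided upper bounds. Conforti et al. [2008] and Conforti and Zambelli [2009] give compact formulations for any number of divisible coefficients, without side constraints. Conforti et al. [2009] study mixed integer systems of difference constraints, and Zambelli [2026] optimizes over them in strongly polynomial time. We know of no earlier superlinear lower bound for $P^{MMIX}$ with side constraints.

### Lot Sizing with Limits on Set-ups

The first application in Constantino et al. is lot sizing with lower bound $L$, capacity $C$ and demands $d_t\ge0$. For Wagner–Whitin costs it leads to the set $P^{LS}$:

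$$
s_k\ge\sum_{i=t}^k(Ly_i-d_i),\qquad 1\le t\le k\le n, \tag{1}
$$

$$
s_k\ge\sum_{i=k+1}^t(d_i-Cy_i),\qquad 0\le k<t\le n, \tag{2}
$$

with $s\ge0$ and $y\in\mathbb Z^n_+$. Let $P^{LS}_k$ be the submodel that keeps only the stock variable $s_k$. For $L=1$, substitute $z_t=-\sum_{i=t}^ky_i$ for $t\le k$ and $z_t=\sum_{i=k+1}^ty_i$ for $t>k$. This turns $P^{LS}_k$ into $P^{MMIX}$ with side constraints.

A *window constraint* is an integer upper or lower bound on the total number of set-ups in an interval of periods. It becomes a side constraint under the same substitution. We call a model *uncapacitated* if $C$ is at least each sum of demands appearing in its constraints (2).

The table gives worst-case values of $\operatorname{xc}$ for uncapacitated models with at most $n$ periods and windows of at most four periods. The first column follows from known methods, and the second is our main contribution.

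| | One coefficient ($L=0$) | Two divisible coefficients ($L=1$) |
|---|---|---|
| One stock variable | $O(n)$ | $\Theta(n^2)$ |
| All stock variables | $O(n^2)$ | $2^{\Omega(\sqrt n)}$ |

Section 2 collects the upper bounds. Section 3 proves the quadratic lower bound, and Section 4 transfers it to lot sizing. Section 5 treats the full model, and Section 6 lists open questions.

## 2 Small Extended Formulations

We first recall why one coefficient per continuous variable is harmless. The argument is the standard decomposition of the continuous variable; see Pochet and Wolsey [1994], Miller and Wolsey [2003] and Conforti et al. [2009].

**Lemma 1** *Let $z_0=0$. Let $X$ be the set of $(s,z)\in\mathbb R^K_+\times\mathbb Z^n$ satisfying $p$ side constraints and*

$$
s_k+C_k(z_t-z_{e(k)})\ge b_{kt},\qquad t\in J_k,\ 1\le k\le K,
$$

*where $C_k>0$, $e(k)\in\{0,\dots,n\}$ and $J_k\subseteq\{0,\dots,n\}$. Then $\operatorname{xc}(X)\le 2\sum_k|J_k|+3K+p$.*

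**Proof.** Fix $k$, drop it from the notation, and scale so that $C_k=1$. Write $b_t=\kappa_t+\eta_t$ with $\kappa_t\in\mathbb Z$ and $0<\eta_t\le1$. Let $0=\theta_0<\dots<\theta_{M+1}=1$ list the numbers $0$, $1$ and $\eta_t$, so that $M\le|J|$.

For integer $z$, the least feasible $s$ lies in $\mathbb Z+\{\theta_0,\dots,\theta_M\}$. This set consists exactly of the numbers

$$
\sigma=\sum_{i=0}^M(\theta_{i+1}-\theta_i)\lambda_i,\qquad \lambda_0\ge\dots\ge\lambda_M\ge\lambda_0-1,\quad\lambda\text{ integer},
$$

and in this representation $\lambda_i=\lceil\sigma-\theta_i\rceil$. If $\eta_t=\theta_{i+1}$, then $\sigma$ satisfies row $t$ if and only if $\lambda_i+z_t-z_e\ge\kappa_t+1$. Also, $\sigma\ge0$ if and only if $\lambda_M\ge0$.

Do this for every $k$. In the variables $z$ and $z_{e(k)}-\lambda_{ki}$, all these conditions are bounds or difference constraints with integer right-hand sides. Together with the side constraints, they define an integral polyhedron. Adding $s_k\ge\sigma_k$ for each $k$ gives the required formulation. □

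Thus, if $L=0$ or $L=C$, the set $P^{LS}$ with $p$ window constraints has a formulation of size $O(n^2+p)$. For $P^{LS}_k$ the size is $O(n+p)$.

A second coefficient is also harmless on its own. The next statement is a two-level instance of the dynamic programming approach to divisible mixing sets (compare Conforti and Zambelli [2009]). We include it as a baseline and claim no novelty for it.

**Proposition 2** $\operatorname{xc}(P^{MMIX})\le5(n+1)$.

**Proof.** Put $C_1=1$, $C_2=C$ and $b_0=0$. Use $s$ and the $n$ row slacks as coordinates. For given $s$, the least feasible vector is $\rho(s)$, where $\rho_0(s)=s$ and $\rho_i(s)=(s-b_i)\bmod C_\ell$ for $i\in I_\ell$. Since $\rho(s+C)=\rho(s)+Ce_0$, the convex hull is $\operatorname{conv}\{\rho(s):s\ge0\}+\mathbb R^{n+1}_+$.

Form a digraph with a sink and nodes $(\ell,j)$, for $\ell\in\{1,2\}$ and $0\le j\le n$. At most two arcs leave $(\ell,j)$, each labelled by a nonnegative vector.

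- One arc goes to $(\ell-1,j)$, or to the sink if $\ell=1$. Its label is $\rho_i(b_j)$ in the coordinates $i\in I_\ell$.
- If $I_\ell\ne\emptyset$, let $\delta>0$ be least such that $b_j+\delta\equiv b_{j'}\pmod{C_\ell}$ for some $j'\in I_\ell$. A *jump* of length $\delta$ goes to $(\ell,j')$. Its label is $\delta$ in coordinate $0$ and, if $\ell=1$, in the coordinates of $I_2$.

All other label entries are zero.

On a walk from $(2,0)$ to the sink, call the total jump length so far the *position*. At node $(\ell,j)$ it is congruent to $b_j$ modulo $C_\ell$. Let $t_\ell$ be the position on leaving level $\ell$. The sum of the labels is $t_1$ in coordinate $0$ and $\rho_i(t_\ell)+t_1-t_\ell$ in coordinate $i\in I_\ell$. This is a feasible point with $s=t_1$.

Conversely, given $s\ge0$, jump at each level for as long as the position stays at most $s$. Then $\rho_i(s)=\rho_i(t_\ell)+s-t_\ell$ for $i\in I_\ell$, so $\rho(s)$ dominates the sum of the labels.

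By flow decomposition, the hull consists of the vectors that dominate the label sum of a unit flow from $(2,0)$ to the sink. This description uses at most $4(n+1)$ nonnegativity constraints and $n+1$ further inequalities. □

We say that *$C$ is large* if, for every $i\in I_2$, we have $b_i\le C$ and the side constraints imply $z_i\ge0$. This covers Corollary 15 and Section 7 of Constantino et al.

**Proposition 3** *Let $X$ be $P^{MMIX}$ with $p$ side constraints. If $C$ is large, then $\operatorname{xc}(X)=O\big((|I_2|+1)(n+p)\big)$.*

**Proof.** For $\delta\in\{0\}\cup\{b_i>0:i\in I_2\}$, obtain $X_\delta$ from $X$ as follows. Require $s\ge\delta$, and replace each row $i\in I_2$ by $z_i\ge1$ if $b_i>\delta$ and by $z_i\ge0$ otherwise.

Each $X_\delta$ is contained in $X$. Each point of $X$ lies in $X_\delta$ for the largest $\delta\le s$. After a shift of $s$, Lemma 1 gives $\operatorname{xc}(X_\delta)=O(n+p)$.

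The systems defining these sets differ only in their right-hand sides. Their nonempty hulls therefore have a common recession cone (Meyer [1974]). The disjunctive formulation of Balas [1998] describes the hull of their union with one additional inequality per set. □

## 3 A Quadratic Lower Bound

The formulation in Proposition 3 repeats the whole system for each row of $I_2$. We show that this cost cannot be avoided, using the following observation.

**Lemma 4** (Goemans [2015]) *If $\operatorname{conv}(X)$ has at least $F$ nonempty faces, then $\operatorname{xc}(X)\ge\log_2F$.*

**Proof.** Distinct faces have distinct preimages in an extended formulation. Each preimage is a face of the formulation, and is determined by its set of tight inequalities. □

We need $2^{\Omega(n^2)}$ faces. We first build a system of side constraints with exponentially many possible optima. The rows with coefficient $C$ then let one objective select a different optimum at each of linearly many values of $s$.

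### 3.1 A Parabola from Difference Constraints

Fix $q\ge1$ and put $T_i=2^{q-i}$. Take variables $h$ and $u_i,v_i$ for $1\le i\le q$, and write $u_0=h$, $v_0=0$. Impose $u_q=v_q$ and, for $1\le i\le q$,

$$
u_i\ge u_{i-1}-T_i,\qquad u_i\ge v_{i-1}-T_i,\qquad v_i\le u_{i-1},\qquad v_i\le v_{i-1}. \tag{3}
$$

We regard $u_q=v_q$ as part of (3). Define the affine function

$$
\Pi=\sum_{i=1}^q\big(2T_i(u_i-v_i)+T_i^2\big).
$$

Let $H$ be the set of the $2^q$ odd integers of absolute value less than $2^q$.

System (3) repeatedly folds an interval, in the manner of Ben-Tal and Nemirovski [2001]. The identity behind the next lemma is a form of the sawtooth expansion of the square used by Yarotsky [2017]. That network problems can have exponentially many parametric optima goes back to Zadeh [1973].

**Lemma 5** *Every solution of (3) satisfies $\Pi\ge h^2$. For each $t\in H$ there is an integer solution with $h=t$, $\Pi=t^2$, and all coordinates in $[-2^{q+1},2^q]$.*

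**Proof.** Put $t_i=u_i-v_i$, so that $t_0=h$ and $t_q=0$. By (3), $t_i+T_i\ge|t_{i-1}|$. Hence

$$
\Pi=\sum_{i=1}^q\big((t_i+T_i)^2-t_i^2\big)\ge\sum_{i=1}^q(t_{i-1}^2-t_i^2)=h^2 .
$$

Given $h=t\in H$, set $u_i=\max(u_{i-1},v_{i-1})-T_i$ and $v_i=\min(u_{i-1},v_{i-1})$. Then $t_i=|t_{i-1}|-T_i$.

Since $T_i$ is even for $i<q$, induction shows that $t_i$ is odd and $|t_i|<2^{q-i}$ for $0\le i<q$. Thus $|t_{q-1}|=1$ and $t_q=0$. The point satisfies (3), and the inequality above is an equation.

Finally, $\max(u_i,v_i)$ does not increase with $i$, and $\min(u_i,v_i)$ decreases by at most $T_i$ in step $i$. This gives the stated range. □

**Example 1** For $q=2$ we have $\Pi=4(u_1-v_1)+5$ on the solutions of (3). The four points of Lemma 5 are:

| $h$ | $u_1$ | $v_1$ | $u_2=v_2$ | $\Pi$ |
|---|---|---|---|---|
| 3 | 1 | 0 | 0 | 9 |
| 1 | −1 | 0 | −1 | 1 |
| −1 | −2 | −1 | −2 | 1 |
| −3 | −2 | −3 | −3 | 9 |

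### 3.2 Counting the Faces

Let $1\le m<2^q$, $D=2^{q+1}$ and $C=mD$. The set $X_{q,m}$ has integer variables $h,u_i,v_i$ as above, together with $w_i,g_i$ for $1\le i\le m$. Its rows are

$$
s+w_i\ge(i-\tfrac12)D,\qquad s+Cg_i\ge iD,\qquad 1\le i\le m, \tag{4}
$$

and $s+x\ge-D$ for each variable $x$ among $h,u_i,v_i$. We require $s\ge0$. The side constraints are (3) and

$$
h\le w_1\le\dots\le w_m,\qquad 0\le g_1\le\dots\le g_m. \tag{5}
$$

This is an instance of $P^{MMIX}$ with $|I_1|=2q+m+1$, $|I_2|=m$, and $4q+2m+2$ side constraints. The coefficient $C$ is large.

For $0\le j\le m$ and $t\in H$, define the point $P(j,t)$ as follows. Take $s=jD$, take $(h,u,v)$ from Lemma 5, and put

$$
(w_i,g_i)=\begin{cases}(t,\,0)& i\le j,\\ \big((i-j-\tfrac12)D,\,1\big)& i>j.\end{cases}
$$

Since $|t|<D/2$, this point satisfies (4) and (5). The other rows hold by the range in Lemma 5. So $P(j,t)\in X_{q,m}$.

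**Proposition 6** *For every sequence $\tau_0>\dots>\tau_m$ in $H$, there is a face of $\operatorname{conv}(X_{q,m})$ that contains $P(j,t)$ if and only if $t=\tau_j$.*

**Proof.** Put $\gamma_i=2(\tau_{i-1}-\tau_i)>0$. For a parameter $\Gamma$, define

$$
E_j=\Gamma jD-\tau_j^2+\sum_{i>j}\gamma_i(i-j-\tfrac12)D,\qquad 0\le j\le m.
$$

Choose $\Gamma\ge\sum_i\gamma_i$ large enough that $E_0\le\dots\le E_m$. Let

$$
\Phi=\Gamma s+\Pi-2\tau_0h+\sum_{i=1}^m\gamma_iw_i+\sum_{i=1}^m(E_i-E_{i-1})g_i .
$$

Consider any point of $X_{q,m}$, and let $j=\min(m,\lfloor s/D\rfloor)$.

- For $i\le j$, (5) gives $w_i\ge h$ and $g_i\ge0$.
- For $i>j$ we have $s<iD$. Thus (4) and integrality give $g_i\ge1$, and also $w_i\ge(i-j-\frac12)D-(s-jD)$.

Now use $\Pi\ge h^2$ and $-2\tau_0+\sum_{i\le j}\gamma_i=-2\tau_j$. We obtain

$$
\begin{aligned}
\Phi&\ge \Gamma s+h^2-2\tau_jh+\sum_{i>j}\gamma_i\big((i-j-\tfrac12)D-(s-jD)\big)+E_m-E_j\\
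&=E_m+(h-\tau_j)^2+\Big(\Gamma-\sum_{i>j}\gamma_i\Big)(s-jD).
\end{aligned}
$$

The last two terms are nonnegative, so $\Phi\ge E_m$ is valid. At $P(j,t)$ all the estimates are tight and $s=jD$. Hence $\Phi=E_m+(t-\tau_j)^2$ there, and the face $\Phi=E_m$ has the required property. □

**Example 1 (continued)** Take $m=1$, $(\tau_0,\tau_1)=(3,-1)$ and $\Gamma=8$. Then $E_0=23$ and $E_1=63$, and the inequality is

$$
8s+4(u_1-v_1)-6h+8w_1+40g_1\ge58 .
$$

Among the eight points $P(j,t)$, it is tight exactly at $P(0,3)$ and $P(1,-1)$. □

**Theorem 7** *For $1\le m<2^q$,*

$$
\operatorname{xc}(X_{q,m})\ge\log_2\binom{2^q}{m+1}\ge(m+1)\big(q-\log_2(m+1)\big).
$$

*In particular, $X_{q,q}$ has $n=4q+1$ rows and $O(n)$ side constraints, and every extended formulation of it has at least $(1-o(1))\,n^2/16$ inequalities.*

**Proof.** By Proposition 6, distinct $(m+1)$-element subsets of $H$ give distinct nonempty faces. Apply Lemma 4 and the estimate $\binom ab\ge(a/b)^b$. □

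For $q\ge2$ and $m\le q$, the bound is $\Omega(mq)$ and Proposition 3 gives $O(mq)$. Thus $\operatorname{xc}(X_{q,m})=\Theta(|I_1||I_2|)$ throughout this range. Each number in the instance has $O(n)$ bits, and no side constraint links $I_1$ to $I_2$.

## 4 Lot Sizing with One Stock Variable

The side constraints of Section 3 can all be made local in time.

**Theorem 8** *Consider uncapacitated sets $P^{LS}_k$ with $L=1$, integer $C$, at most $n$ periods, and window constraints of length at most four. The worst-case value of $\operatorname{xc}$ is $\Theta(n^2)$.*

**Proof.** There are $O(n)$ such windows, so Proposition 3 gives the upper bound.

For the lower bound, start from $X_{q,q}$ and put $k=3q+1$. List the variables of $I_1$ as

$$
(x_1,\dots,x_k)=(h,u_1,v_1,w_1,\dots,u_q,v_q,w_q).
$$

Let $b_a$ be the right-hand side of the row of $x_a$, and put $x_0=b_0=g_0=0$. Each side constraint on these variables involves two terms $x_a,x_{a'}$ with $|a-a'|\le4$.

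With $U=2qD$, define

$$
\begin{aligned}
y_{k+1-a}&=U+x_{a-1}-x_a, & d_{k+1-a}&=U+b_{a-1}-b_a, && 1\le a\le k,\\
y_{k+i}&=g_i-g_{i-1}, & d_{k+i}&=D, && 1\le i\le q.
\end{aligned}
$$

This change of variables is an affine bijection of the integer lattice. The rows $s+x_a\ge b_a$ become (1), and the rows $s+Cg_i\ge iD$ become (2), with $s_k=s$. The side constraints become window constraints of length at most four.

Every $b_a$ lies in $[-D,qD]$, and so does every coordinate $x_a$ of every $P(j,t)$. Hence the demands are nonnegative, and imposing $y\ge0$ removes none of the points $P(j,t)$. The inequalities of Proposition 6 remain valid and still define distinct faces. The bound of Theorem 7 therefore applies. □

Even the restriction to at most one set-up per period rules out linear size. The proof adapts the counting of permutations in Goemans [2015].

**Proposition 9** *Let $n=2q$, $k=q$, $L=1$ and $C\ge q$. Let $d_t=0$ for $t\le q$ and $d_t=1$ for $t>q$. Then $P^{LS}_k$ with the constraints $y\le1$ has $\operatorname{xc}\ge\log_2(q!)$.*

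**Proof.** Put $g_i=y_{q+1}+\dots+y_{q+i}$. Let $(c_1,\dots,c_q)$ be a permutation of $1,\dots,q$. We claim that

$$
qs_k-\sum_{t=1}^qc_ty_t+\sum_{i=1}^q(i-1)g_i\ge\binom q2
$$

is valid. Let $j=\min(q,\lfloor s_k\rfloor)$. By (1), at most $j$ of the first $q$ periods have a set-up, so the first two terms total at least $\binom j2$. By (2), $g_i\ge1$ for $i>j$, so the last sum is at least $\binom q2-\binom j2$.

For $S\subseteq\{1,\dots,q\}$ with $|S|=j$, take the feasible point with $s_k=j$ and set-ups in $S$ and, if $j<q$, in period $q+j+1$. It is tight exactly when $S$ indexes the $j$ largest values $c_t$. Distinct permutations thus give distinct faces, and Lemma 4 applies. □

## 5 Lot Sizing with All Stock Variables

Constantino et al. give a three-period instance in which the hulls of the sets $P^{LS}_k$ do not intersect to the hull of $P^{LS}$. With window constraints, no formulation of polynomial size describes this hull in general. Both constructions below use a face on which a stock variable equals its bound from the past and its bound from the future.

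**Proposition 10** *Let $a_1,\dots,a_r$ be positive integers, and let $B$ be an integer with $0\le B\le\sum_ia_i$. There is an uncapacitated set $P^{LS}$ with $L=1$, $4r$ periods, and window constraints of length at most four, whose hull has a face with affine image*

$$
\operatorname{conv}\Big\{x\in\{0,1\}^r:\sum_ia_ix_i=B\Big\}.
$$

**Proof.** Put $U=\sum_ia_i+2$. Block $i$ has four periods, with demands $(U,0,a_i,U)$ and set-up variables $(\alpha_i,\beta_i,\xi_i,\omega_i)$. Let $C$ be the total demand. Impose the window constraints

$$
\begin{gathered}
\alpha_i+\beta_i+\xi_i+\omega_i=U,\qquad \xi_i\le1,\qquad\omega_i\ge1\qquad(1\le i\le r),\\
\xi_i+\omega_i+\alpha_{i+1}=U\quad(i<r),\qquad\alpha_1=0,\qquad\xi_r+\omega_r=U-B .
\end{gathered}
$$

They imply $\alpha_{i+1}=\alpha_i+\beta_i$ and $\alpha_r+\beta_r=B$, and hence $\sum_i\beta_i=B$.

By (1), (2) and $s\ge0$, the inequalities

$$
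s_{4i-2}\ge\beta_i,\qquad s_{4i-2}\ge a_i(1-\xi_i) \tag{6}
$$

are valid. Let $F$ be the face on which all of them are tight. At a feasible point of $F$, the vector $x=\mathbf 1-\xi$ is binary and $\beta_i=a_ix_i$. So $\sum_ia_ix_i=B$.

Conversely, given such an $x$, put

$$
\beta_i=a_ix_i,\qquad\alpha_i=\sum_{j<i}\beta_j,\qquad\xi_i=1-x_i,\qquad\omega_i=U-\alpha_i-\beta_i-\xi_i\ge1 .
$$

The window constraints hold. Give each stock variable its least feasible value, and consider $k=4i-2$.

In (1), the choice $t=k$ gives $\beta_i$, and smaller $t$ give no more. Indeed, $\alpha_i\le U$, and each final segment of an earlier block has at most $U$ set-ups and demand at least $U$.

In (2), the choice $t=k+1$ gives $a_i-C\xi_i\le a_ix_i$. Larger $t$ give at most $0$, because $\omega_i\ge1$.

Hence $s_k=a_ix_i$, and the point lies in $F$. □

**Theorem 11** *Consider uncapacitated sets $P^{LS}$ with $L=1$, integer $C$, and window constraints of length at most four. Minimizing a nonnegative linear cost over these sets is NP-hard. For each $N\ge2$, one such set with $n=4N^2$ periods has $\operatorname{xc}\ge1.5^N$.*

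**Proof.** In Proposition 10, the sum of the slacks of (6) has minimum zero exactly when the subset sum instance is solvable. The total number of set-ups is fixed, so adding it to the objective is harmless. Doing so makes all cost coefficients nonnegative.

For the size bound we encode a hard polytope in one equation, as Pokutta and Van Vyve [2013] do for the knapsack polytope. Take binary variables $x_i$ for $1\le i\le N$ and $e_{ij},f_{ij}$ for $i<j$, subject to

$$
x_i+x_j+2e_{ij}+f_{ij}=3 .
$$

Each $x$ extends to exactly one solution, and that solution has $e_{ij}=1-x_ix_j$. Every left-hand side lies between $0$ and $5$. Multiplying the equations by distinct powers of $6$ and adding them therefore gives one equivalent equation in $r=N^2$ binary variables.

The hull of its solutions maps affinely onto the correlation polytope $\operatorname{conv}\{xx^{\mathsf T}:x\in\{0,1\}^N\}$. This polytope has extension complexity at least $1.5^N$ (Kaibel and Weltge [2015]). Now apply Proposition 10. □

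If long windows are allowed, neither large numbers nor multiple set-ups per period are needed.

**Theorem 12** *Fix $L=1$ and an integer $C\ge2$. Consider sets $P^{LS}$ with demands in $\{0,1,2\}$, binary set-ups, and window constraints of any length. Linear optimization over these sets is strongly NP-hard, and the worst-case value of $\operatorname{xc}$ is $2^{\Omega(n/\log n)}$.*

**Proof.** Let $G$ be a graph on $\{1,\dots,N\}$. Give vertex $v$ a block of five periods, with demands $(1,0,0,2,1)$ and set-ups $y^v_1,\dots,y^v_5$. Impose

$$
y^v_1+y^v_2=1,\qquad y^v_3+y^v_4=1,\qquad y^v_5=1 .
$$

For each edge $uv$ with $u<v$, require at least $3(v-u)-1$ set-ups from period 4 of block $u$ through period 1 of block $v$. Given the equations above, this says $y^u_3+y^v_2\le1$.

Let $s^v$ be the stock after period 3 of block $v$. The inequalities

$$
s^v\ge y^v_2+y^v_3,\qquad s^v\ge2(1-y^v_4)=2y^v_3 \tag{7}
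$$

are valid. If all of them are tight, then $y^v_2=y^v_3=:x_v$ for every $v$, and $x$ is the incidence vector of a stable set.

Conversely, let $x$ be such a vector and put $y^v=(1-x_v,x_v,x_v,1-x_v,1)$. On block $v$,

$$
y-d=(-x_v,\,x_v,\,x_v,\,-1-x_v,\,0),\qquad d-Cy\le(2x_v-1,\,-2x_v,\,-2x_v,\,2x_v,\,-1).
$$

All final segments of the first vector have nonpositive sum, so (1) requires only $s^v\ge2x_v$. All initial segments of the second vector have sum at most $1$, its total is negative, and its last entry is $-1$. So (2) requires no more, and $s^v=2x_v$ is feasible.

The face defined by (7) therefore projects onto the stable set polytope of $G$. For suitable $G$, this polytope has extension complexity $2^{\Omega(N/\log N)}$ (Göös et al. [2018]).

Finally, minimize $N+1$ times the total slack of (7), minus $\sum_vy^v_3$. The least feasible stocks are integers, so every optimum has zero slack and gives a maximum stable set. □

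## 6 Conclusions and Future Directions

A second divisible coefficient preserves linear formulation size, and so do $O(n)$ side constraints. Together they can require quadratic size. The results of Constantino et al. on appending side constraints thus cannot be extended to all bounds and difference constraints by any linear reformulation of subquadratic size. In the full lot-sizing model, the same combination rules out polynomial size.

Three questions remain open here. First, our matching upper bound assumes that $C$ is large. For arbitrary $C$ the worst case is at least quadratic, but we do not know whether it is polynomial. Second, the quadratic examples use exponentially large data. For one stock variable and polynomially bounded data, we have proved only $\Omega(n\log n)$. Third, it would be useful to know whether Proposition 9 is tight when $y\le1$ is the only added restriction.
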